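# ON THE CRITICAL RELAXATION OF A DOUBLE INERTIAL MANN-TYPE METHOD FOR BREGMAN DEMIGENERALIZED MAPPINGS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ezugorie proved strong convergence of a double inertial Mann-type method for a continuous monotone variational inequality and a demiclosed $(\eta,0)$-Bregman demigeneralized mapping with $\eta\le0$. We treat every $\eta<1$. Let $f$ be a strongly coercive Legendre function on a reflexive Banach space that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We identify the critical relaxation $a^*(f,\eta)$ of the method. If a common solution exists, then under the usual anchoring and on-line inertial conditions, with either strong convexity of $f$ or a mild regularity of the parameters, every constant relaxation below $a^*$ gives strong convergence. In every space of dimension at least two, every constant relaxation above $a^*$ fails for some continuous mapping of the class. The borderline value is not decided. For $0<\eta<1$, the number $a^*$ is positive exactly when $f$ has a positive symmetry coefficient, and it equals the Hilbert space bound $1-\eta$ exactly when $f$ is quadratic. Under the same convergence hypotheses, a backtracking relaxation gives strong convergence for every such $f$ and every $\eta<1$, without knowledge of $\eta$.

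**Keywords.** Mann-type iteration, Double inertia, Bregman demigeneralized mapping, Variational inequality, Critical relaxation, Symmetry coefficient, Strong convergence.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 47J20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. The variational inequality for an operator $A:C\to E^*$ asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $VI(C,A)$, and $F(T)$ denotes the fixed point set of a mapping $T:C\to E$. Two basic devices for computing such points are the relaxation of Mann [13] and the anchoring of Halpern [7].

Outside Hilbert spaces these devices are usually combined with the Bregman distance
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$
of a Legendre function $f$. For $\eta<1$, a mapping $T$ with $F(T)\ne\emptyset$ is *$(\eta,0)$-Bregman demigeneralized* [2, 18] if
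$$\langle\nabla f(x)-\nabla f(Tx),x-q\rangle\ge(1-\eta)D_f(x,Tx)\qquad\forall x\in C,\ q\in F(T).\tag{1.2}$$
Equivalently, $D_f(q,Tx)\le D_f(q,x)+\eta D_f(x,Tx)$. For $\eta\le0$ such a mapping is quasi-Bregman nonexpansive, whereas for $\eta>0$ it may move points away from $F(T)$.

In a Hilbert space with $f=\frac12\|\cdot\|^2$, (1.2) describes the demicontractive mappings. Hicks and Kubicek [9] and Măruşter [14] treated them through the relaxation $(1-a)I+aT$ with $0<a<1-\eta$, and Maingé [12] combined them with a variational inequality. In Bregman geometry, the results for $0<\eta<1$ that we know use hybrid or shrinking projections [15, 18, 20, 23]. Shrinking projections add a constraint at every step; see [19] for a recent inertial version in the quasi-nonexpansive setting.

Relaxation in the dual space was studied for $\eta\le0$ by Ali et al. [1]. Building on this, Ezugorie [5, Theorem 3.3] considered the problem
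$$\text{find }x\in\Gamma:=F(T)\cap VI(C,A).$$
For $\eta\le0$ and a strongly convex $f$, that theorem gives strong convergence of an anchored method with two inertial terms.

This leaves open which relaxations, if any, work for $\eta>0$. We answer the question, apart from one borderline value, for every $f$ satisfying the standing assumptions of Section 2.

- We define a number $a^*(f,\eta)$ by a two-point inequality. Under Assumption 3.1, the method of [5] converges strongly for constant relaxations $a<a^*$ (Theorem 3.5). This contains the theorem of [5].
- If $\dim E\ge2$, the conclusion is false for each constant $a>a^*$ (Theorem 3.6).
- For $0<\eta<1$ we show that $a^*<1-\eta$ unless $f$ is quadratic, and we characterize when $a^*=0$ (Proposition 3.7). For $f=\frac1p\|\cdot\|_p^p$ on $L^p$, $a^*$ has order $(1-\eta)^{\max\{1,p-1\}}$ (Corollary 3.9).
- Under Assumption 3.1, a backtracking relaxation converges for every $\eta<1$, even when $a^*=0$ (Theorem 3.5).

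Several tools come from earlier work. The anchoring part of the convergence proof follows [17, 21]. The quotient defining $a^*$ is a special case, for $f^*$, of the triangle scaling quotient of [8]. The symmetry coefficient is from [3], and approximate symmetry of $\|\cdot\|_p^p$ is proved in [10]. Periodic orbits have been used to refute convergence of first-order methods in [6, 11]. To our knowledge, the exact threshold and the construction of a periodic orbit for an arbitrary $f$ are new.

Section 2 collects the tools, Section 3 contains the algorithm and the results, and Section 4 compares them with earlier work.

## 2. Preliminaries

Throughout, $f:E\to\mathbb R$ is a Legendre function with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ (*strong coercivity*), and $f$ is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We write $g=f^*$ for its conjugate.

**Lemma 2.1.** (See [4] and [22, Section 3.6].) *The function $g$ is finite, strongly coercive, Fréchet differentiable, and bounded and uniformly convex on bounded sets. The maps $\nabla f$ and $\nabla g$ are mutually inverse, and both are bounded and uniformly continuous on bounded sets. For bounded sequences, $D_f(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$.*

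For $q\in E$ and $\xi,e\in E^*$ put
$$V(q,\xi)=f(q)-\langle\xi,q\rangle+g(\xi),\qquad R(\xi,e)=g(\xi-e)-g(\xi)+\langle e,\nabla g(\xi)\rangle.$$
Then $V(q,\xi)=D_f(q,\nabla g(\xi))$ and $R(\xi,e)=D_f(\nabla g(\xi),\nabla g(\xi-e))$. The function $V(q,\cdot)$ is strictly convex and coercive, with gradient $\nabla g(\xi)-q$. In particular, $D_f(q,\cdot)$ has bounded sublevel sets. Direct expansion gives
$$V(q,\xi-ae)=V(q,\xi)-a\langle e,\nabla g(\xi)-q\rangle+R(\xi,ae).\tag{2.1}$$
With $\xi=\nabla f(x)$ and $e=\nabla f(x)-\nabla f(Tx)$, condition (1.2) reads
$$\langle e,\nabla g(\xi)-q\rangle\ge(1-\eta)R(\xi,e).\tag{2.2}$$

**Lemma 2.2.** *Let $B\subset E^*$ be bounded.*

(a) *$R(\xi,\cdot)$ is convex. For $e\ne0$, the function $t\mapsto R(\xi,te)/t$ is continuous and strictly increasing on $(0,\infty)$.*

(b) *$\sup_{\xi,e\in B}R(\xi,te)/t\to0$ as $t\downarrow0$.*

(c) *There is a nondecreasing function $\rho\ge0$, positive on $(0,\infty)$, such that for $\xi,e\in B$ and $0<s<1$,*
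$$R(\xi,se)\le sR(\xi,e)-s(1-s)\rho(\|e\|),\qquad R(\xi,e)\ge\rho(\|e\|).$$

*Proof.* Part (a) follows from the strict convexity of $g$ and $R(\xi,0)=0$. Part (b) follows from the uniform continuity of $\nabla g$ on bounded sets. The first inequality in (c) is the uniform convexity of $g$ on the segment $[\xi,\xi-e]$. Since $R\ge0$, dividing it by $s$ and letting $s\downarrow0$ gives the second. □

**Lemma 2.3.** *If $T$ satisfies (1.2) with $\eta<1$, then $F(T)$ is closed and convex, and $\nabla f-\nabla f\circ T$ is bounded on bounded subsets of $C$.*

*Proof.* A point $q\in C$ satisfies the inequality in (1.2) for all $x\in C$ if and only if $q\in F(T)$; for the "only if" part take $x=q$. Hence $F(T)$ is an intersection of closed convex sets. For $x$ in a bounded set, (2.2) gives $g(\xi-e)\le K(1+\|e\|)$ with a constant $K$. Strong coercivity of $g$ then bounds $e$. □

**Lemma 2.4.** (See [4, 16].) *Let $A:C\to E^*$ be continuous and monotone, and let $x\in E$.*

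(a) *If $S\subset E$ is nonempty, closed and convex, then $D_f(\cdot,x)$ has a unique minimizer $z=P_S^fx$ on $S$. For all $y\in S$,*
$$\langle\nabla f(x)-\nabla f(z),y-z\rangle\le0,\qquad D_f(y,z)+D_f(z,x)\le D_f(y,x).$$

(b) *For $r>0$ there is a unique $z=K_rx\in C$ with*
$$\langle Az,y-z\rangle+\tfrac1r\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\qquad\forall y\in C.$$
*It satisfies $D_f(q,z)+D_f(z,x)\le D_f(q,x)$ for all $q\in VI(C,A)$.*

(c) *(Minty's lemma.) $VI(C,A)=\{q\in C:\langle Ay,y-q\rangle\ge0\ \ \forall y\in C\}$. This set is closed and convex.*

**Lemma 2.5.** (See [21].) *Let $\varphi_n\ge0$ satisfy $\varphi_{n+1}\le(1-\gamma_n)\varphi_n+\gamma_n\beta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\beta_n\le0$. Then $\varphi_n\to0$.*

## 3. Main Results

**Assumption 3.1.**

(C1) $f$ has the properties listed at the start of Section 2.

(C2) $A:C\to E^*$ is continuous and monotone, and $\inf_nr_n>0$.

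(C3) $T:C\to E$ satisfies (1.2) for some $\eta<1$. Moreover, $I-T$ is demiclosed at zero: $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

(C4) $u_n\to u$ in $E$, $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. The numbers $\theta_{n,i}\ge0$ satisfy $\theta_n:=\theta_{n,1}+\theta_{n,2}=o(\gamma_n)$. In addition, either $f$ is strongly convex or $\theta_{n+1}=O(\gamma_n)$.

(C5) $\Gamma\ne\emptyset$.

The condition $\theta_{n+1}=O(\gamma_n)$ is automatic when $\{\gamma_n\}$ is nonincreasing.

**Definition 3.2.** For $a>0$ let
$$\omega_f(a)=\sup_{\xi\in E^*,\ e\ne0}\frac{R(\xi,ae)}{aR(\xi,e)}=\sup_{x\ne y}\frac{D_f\big(x,\nabla g((1-a)\nabla f(x)+a\nabla f(y))\big)}{a\,D_f(x,y)}.$$
The *critical relaxation* is
$$a^*=a^*(f,\eta)=\sup\{a>0:\omega_f(a)\le1-\eta\},\qquad\sup\emptyset:=0.$$

By Lemma 2.2(a), $\omega_f$ is nondecreasing and lower semicontinuous. Therefore, for $a>0$,
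$$\omega_f(a)\le1-\eta\iff a\le a^*.\tag{3.1}$$
Since $\omega_f(1)=1$, we have $a^*\ge1$ for $\eta\le0$ and $a^*<1$ for $\eta>0$.

**Algorithm 3.3.**

*Initialization.* Choose $x_{-1},x_0,x_1\in E$, and write $\xi_n=\nabla f(x_n)$.

*Step 1.* For $i=1,2$, choose real numbers $\alpha_{n,i}$ with $|\alpha_{n,i}|\,\|\xi_{n-i+1}-\xi_{n-i}\|\le\theta_{n,i}$.

*Step 2.* Compute
$$\begin{aligned}
w_n&=\nabla g\big(\xi_n+\alpha_{n,1}(\xi_n-\xi_{n-1})+\alpha_{n,2}(\xi_{n-1}-\xi_{n-2})\big),\\
t_n&=P_C^fw_n,\qquad z_n=K_{r_n}t_n,\\
\zeta_n&=\nabla f(z_n),\qquad e_n=\zeta_n-\nabla f(Tz_n).
\end{aligned}$$

*Step 3.* Choose a relaxation $a_n>0$ and set
$$v_n=\nabla g(\zeta_n-a_ne_n),\qquad x_{n+1}=\nabla g\big(\gamma_n\nabla f(u_n)+(1-\gamma_n)\nabla f(v_n)\big).$$

**Remark 3.4.** The iteration of [5] has two parameters $\lambda,\delta\in(0,1)$. They enter only through
$$(1-\delta)\zeta_n+\delta\big(\lambda\zeta_n+(1-\lambda)\nabla f(Tz_n)\big)=\zeta_n-\delta(1-\lambda)e_n.$$
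With nonnegative inertial parameters, it is thus Algorithm 3.3 with $a_n=\delta(1-\lambda)<1$. In [5], $\eta\le0$, so that $a^*\ge1$, and $f$ is strongly convex through condition (C4) there. Hence [5, Theorem 3.3] is a special case of the next theorem.

**Theorem 3.5.** *Let Assumption 3.1 hold, and let the relaxations obey one of the following rules.*

(R1) *$\sup_na_n<a^*(f,\eta)$ and $\gamma_n/a_n\to0$. This includes every constant $a_n=a\in(0,a^*)$.*

(R2) *$a_n$ is the largest $a\in\{1,\frac12,\frac14,\dots\}$ such that*
$$R(\zeta_n,ae_n)\le\frac{\gamma_n^2}{\gamma_n+a}.$$

*Then the sequence $\{x_n\}$ generated by Algorithm 3.3 converges strongly to $\bar x=P_\Gamma^fu$.*

*Proof.* By Lemmas 2.3 and 2.4, $\bar x$ is well defined. The search in (R2) terminates, because as $a\downarrow0$ the left side tends to $0$ and the right side tends to $\gamma_n$. From (2.1) and (2.2),
$$D_f(\bar x,v_n)\le D_f(\bar x,z_n)-a_n(1-\eta)R(\zeta_n,e_n)+R(\zeta_n,a_ne_n).$$
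We write this as
$$D_f(\bar x,v_n)\le D_f(\bar x,z_n)-d_n+\gamma_n\varepsilon_n,\tag{3.2}$$
where
$$\begin{aligned}
&\text{under (R1):}&d_n&=a_n(1-\eta)R(\zeta_n,e_n)-R(\zeta_n,a_ne_n),&\varepsilon_n&=0;\\
&\text{under (R2):}&d_n&=a_n(1-\eta)R(\zeta_n,e_n),&\varepsilon_n&=R(\zeta_n,a_ne_n)/\gamma_n.
\end{aligned}$$
In both cases $d_n\ge0$ and $0\le\varepsilon_n\le1$; under (R1) this uses (3.1). Put
$$\varphi_n=D_f(\bar x,x_n),\qquad\psi_n=D_f(\bar x,w_n),\qquad s_n=D_f(t_n,w_n)+D_f(z_n,t_n)+d_n.$$
Lemma 2.4 and (3.2) give
$$D_f(\bar x,v_n)\le\psi_n-s_n+\gamma_n\varepsilon_n.\tag{3.3}$$
The inertial term $\iota_n=\nabla f(w_n)-\xi_n$ satisfies $\|\iota_n\|\le\theta_n$. By the convexity of $V(\bar x,\cdot)$,
$$\psi_n\le\varphi_n+\theta_n\|w_n-\bar x\|.\tag{3.4}$$

**Boundedness.** Suppose first that $\theta_{n+1}=O(\gamma_n)$. Then
$$\nabla f(w_{n+1})=\gamma_n\big(\nabla f(u_n)+\iota_{n+1}/\gamma_n\big)+(1-\gamma_n)\nabla f(v_n),$$
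and the vectors $\nabla f(u_n)+\iota_{n+1}/\gamma_n$ are bounded. Convexity and (3.3) yield $\psi_{n+1}\le(1-\gamma_n)\psi_n+\gamma_nM$ for a constant $M$. Hence $\{\psi_n\}$ is bounded.

Suppose instead that $D_f(x,y)\ge\frac\mu2\|x-y\|^2$ for some $\mu>0$. Then $\|w_n-\bar x\|\le\psi_n+\frac1{2\mu}$. For large $n$ we have $\theta_n\le\gamma_n/2$, so (3.4) gives
$$(1-\gamma_n/2)\psi_n\le\varphi_n+\frac{\gamma_n}{4\mu}.$$
Convexity and (3.3) give $\varphi_{n+1}\le(1-\gamma_n)\psi_n+\gamma_nM$ for a constant $M$. Since $1-\gamma_n\le(1-\gamma_n/2)^2$, it follows that
$$\varphi_{n+1}\le(1-\gamma_n/2)\varphi_n+\gamma_n\Big(M+\frac1{4\mu}\Big)$$
for large $n$. Hence $\{\varphi_n\}$ and $\{\psi_n\}$ are bounded.

In either situation, Lemmas 2.1, 2.3 and 2.4 show that $\{x_n\}$, $\{w_n\}$, $\{t_n\}$, $\{z_n\}$, $\{v_n\}$ and $\{e_n\}$ are bounded.

**Control of the residual.** We claim that
$$\varepsilon_n\to0,\quad\text{and}\quad e_n\to0\text{ along every subsequence on which }d_n/\gamma_n\text{ is bounded}.\tag{3.5}$$

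*Case 1: rule (R1).* Fix $b$ with $\sup_na_n<b<a^*$. By (3.1), $R(\zeta_n,be_n)\le b(1-\eta)R(\zeta_n,e_n)$. Apply Lemma 2.2(c) to the pair $(\zeta_n,be_n)$ with $s=a_n/b$. This gives
$$d_n\ge\frac{a_n}b\Big(1-\frac{a_n}b\Big)\rho(b\|e_n\|).$$
Since $a_n/\gamma_n\to\infty$ and $1-a_n/b$ is bounded away from zero, (3.5) follows.

*Case 2: rule (R2).* Let $m(t)=\sup_nR(\zeta_n,te_n)/t$. By Lemma 2.2, $m$ is nondecreasing and $m(t)\to0$ as $t\downarrow0$. Fix $L>0$. If $a_n\ge L\gamma_n$, the rule gives $\varepsilon_n\le1/L$. Otherwise $\varepsilon_n\le L\,m(L\gamma_n)$. Thus $\limsup\varepsilon_n\le1/L$, and so $\varepsilon_n\to0$.

Suppose that $a_n\le L\gamma_n$ for infinitely many $n$. For such large $n$ we have $a_n<1$, so the value $2a_n$ was rejected. Therefore
$$\frac{\gamma_n}{1+2L}\le\frac{\gamma_n^2}{\gamma_n+2a_n}<R(\zeta_n,2a_ne_n)\le2L\gamma_n\,m(2L\gamma_n),$$
which is impossible for large $n$. Hence $a_n/\gamma_n\to\infty$. Boundedness of $d_n/\gamma_n$ along a subsequence now forces $R(\zeta_n,e_n)\to0$ there, and Lemma 2.2(c) gives $e_n\to0$. This proves (3.5).

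**Convergence.** The gradient inequality for $V(\bar x,\cdot)$ at $\xi_{n+1}$, followed by convexity, gives
$$\begin{aligned}
\varphi_{n+1}&\le V\big(\bar x,\gamma_n\nabla f(\bar x)+(1-\gamma_n)\nabla f(v_n)\big)+\gamma_n\langle\nabla f(u_n)-\nabla f(\bar x),x_{n+1}-\bar x\rangle\\
&\le(1-\gamma_n)D_f(\bar x,v_n)+\gamma_n\langle\nabla f(u_n)-\nabla f(\bar x),x_{n+1}-\bar x\rangle.
\end{aligned}$$
Let $K=\sup_n\|w_n-\bar x\|$. By (3.3) and (3.4), $\varphi_{n+1}\le(1-\gamma_n)\varphi_n+\gamma_n\beta_n$, where
$$\beta_n=\langle\nabla f(u_n)-\nabla f(\bar x),x_{n+1}-\bar x\rangle+K\frac{\theta_n}{\gamma_n}+\varepsilon_n-(1-\gamma_n)\frac{s_n}{\gamma_n}.$$

Assume that $\beta_n\ge c>0$ along a subsequence. Passing to a further subsequence, we may assume $z_n\rightharpoonup q\in C$. All limits in the rest of this argument are taken along it. The first three terms of $\beta_n$ are bounded, so $s_n/\gamma_n$ is bounded. Hence $D_f(z_n,t_n)\to0$, and $e_n\to0$ by (3.5). Lemma 2.1 gives
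$$z_n-Tz_n\to0,\qquad\nabla f(z_n)-\nabla f(t_n)\to0.$$
Demiclosedness gives $q\in F(T)$. For $y\in C$, monotonicity and Lemma 2.4(b) give
$$\langle Ay,y-z_n\rangle\ge\langle Az_n,y-z_n\rangle\ge-\frac1{r_n}\langle\nabla f(z_n)-\nabla f(t_n),y-z_n\rangle\to0.$$
So $q\in\Gamma$ by Lemma 2.4(c). Moreover,
$$\xi_{n+1}-\zeta_n=\gamma_n\big(\nabla f(u_n)-\nabla f(v_n)\big)-a_ne_n\to0,$$
and hence $x_{n+1}\rightharpoonup q$. By Lemma 2.4(a),
$$c\le\limsup\beta_n\le\langle\nabla f(u)-\nabla f(\bar x),q-\bar x\rangle\le0,$$
a contradiction.

Thus $\limsup\beta_n\le0$ for the whole sequence. Lemma 2.5 gives $\varphi_n\to0$, and Lemma 2.1 gives $x_n\to\bar x$. □

The number $a^*$ is defined by a single step, so a larger relaxation might seem harmless over many steps. The next theorem excludes this for every $f$. The idea is that one step increasing $V$ can be closed into a cycle by short steps that spiral down across the level sets of $V$.

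**Theorem 3.6.** *Let $\dim E\ge2$, let $f$ satisfy (C1), and let $\eta<1$ and $a>a^*(f,\eta)$. Then there exist*

- *a continuous $(\eta,0)$-Bregman demigeneralized mapping $T:E\to E$, with $I-T$ demiclosed at zero and $F(T)=\{q\}$,*
- *distinct points $x^0,\dots,x^{m-1}\ne q$, with $m\ge2$, and a neighbourhood $U$ of $x^0$,*

*with the following property. Take $C=E$, $A=0$ and $a_n=a$. For each convergent sequence $\{u_n\}$ there is $\varepsilon>0$ such that, if (C4) holds with $\gamma_n,\theta_n\le\varepsilon$ for all $n$, then every run of Algorithm 3.3 with $x_1\in U$ satisfies*
$$\|x_{n+1}-x^{\,n\bmod m}\|\to0.$$
*In particular, $\{x_n\}$ does not converge, even weakly.*

*Proof.* **An ascending step.** By (3.1), there are $\xi^0\in E^*$ and $e^0\ne0$ with $a(1-\eta)R(\xi^0,e^0)<R(\xi^0,ae^0)$. The affine function $q\mapsto\langle e^0,\nabla g(\xi^0)-q\rangle$ takes every real value. We can therefore fix $q\in E$ such that
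$$(1-\eta)R(\xi^0,e^0)<\langle e^0,\nabla g(\xi^0)-q\rangle<\frac1aR(\xi^0,ae^0).\tag{3.6}$$
Write $W=V(q,\cdot)$, $\xi_q=\nabla f(q)$ and $\xi^1=\xi^0-ae^0$. The first inequality in (3.6) shows that $\xi^0\ne\xi_q$, so $W(\xi^0)>0$. The second inequality and (2.1) show that
$$\Delta:=W(\xi^1)-W(\xi^0)>0.$$

Call a step $\xi\to\xi'$ *admissible* if $e=(\xi-\xi')/a$ satisfies (2.2) with strict inequality. By (3.6), the step $\xi^0\to\xi^1$ is admissible.

**Closing the cycle.** Since $\dim E\ge2$, there are linearly independent $b_1,b_2\in E^*$ whose span contains $\xi^0-\xi_q$ and $\xi^1-\xi_q$. Put $b(\vartheta)=b_1\cos\vartheta+b_2\sin\vartheta$. The function $\ell\mapsto W(\xi_q+\ell b(\vartheta))$ vanishes at $0$, has positive derivative for $\ell>0$, and tends to infinity. Hence, for each $s>0$, there is a unique $\ell(\vartheta,s)>0$ with
$$W\big(\xi_q+\ell(\vartheta,s)b(\vartheta)\big)=s.$$
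Since $W$ is $C^1$, the implicit function theorem shows that $\ell$ is $C^1$.

Let $(\vartheta,s)$ move linearly from the coordinates of $\xi^1$ to those of $\xi^0$. This gives a $C^1$ path $\pi:[0,1]\to E^*$ with
$$\pi(0)=\xi^1,\qquad\pi(1)=\xi^0,\qquad W(\pi(t))=W(\xi^1)-t\Delta.$$
For an integer $k\ge1$, put $m=k+1$ and $\xi^j=\pi((j-1)/k)$ for $1\le j\le m$. Then $\xi^m=\xi^0$. The points $\xi^1,\dots,\xi^m$ lie on different positive levels of $W$, so they are distinct and differ from $\xi_q$.

For $1\le j\le k$ let $e^j=(\xi^j-\xi^{j+1})/a$. By (2.1),
$$a\langle e^j,\nabla g(\xi^j)-q\rangle=W(\xi^j)-W(\xi^{j+1})+R(\xi^j,ae^j)\ge\frac\Delta k.$$
Since $\pi$ is Lipschitz, the vectors $ke^j$ are bounded uniformly in $j$ and $k$. Lemma 2.2(b) therefore gives $\max_{1\le j\le k}R(\xi^j,e^j)=o(1/k)$. Fix $k$ so large that all these steps are admissible. Then
$$\xi^0\to\xi^1\to\dots\to\xi^m=\xi^0$$
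is a cycle of admissible steps. Set $x^j=\nabla g(\xi^j)$.

**The mapping.** For $\xi\in E^*$, let $\Omega(\xi)$ be the set of all $e$ satisfying (2.2). It is convex by Lemma 2.2(a), and it contains $0$.

We first define a background field. For $\xi\ne\xi_q$, put $d=\xi-\xi_q$ and
$$P(\xi)=\langle d,\nabla g(\xi)-q\rangle=R(\xi,d)+R(\xi_q,-d)>0.$$
Let $c(\xi)$ be the largest $c\in(0,1]$ such that $(1-\eta)R(\xi,cd)/c\le P(\xi)$. It exists by Lemma 2.2(a) and (b). The left side is jointly continuous in $(\xi,c)$ and strictly increasing in $c$, so $c(\cdot)$ is continuous. Define
$$h(\xi)=c(\xi)(\xi-\xi_q),\qquad h(\xi_q)=0.$$
Then $h$ is continuous on $E^*$ and $h(\xi)\in\Omega(\xi)$. On any bounded set at positive distance from $\xi_q$, Lemma 2.2(c) bounds $P$ away from zero, and Lemma 2.2(b) then bounds $c(\cdot)$ away from zero. Thus $\langle h(\xi),\nabla g(\xi)-q\rangle=c(\xi)P(\xi)$ is bounded away from zero on such sets.

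For $0\le j<m$ let $h_j(\xi)=(\xi-\xi^{j+1})/a$. By admissibility and continuity, there are $\kappa,c_0>0$ such that the closed balls $B(\xi^j,2\kappa)$ are pairwise disjoint, exclude $\xi_q$, and satisfy
$$\langle h_j(\xi),\nabla g(\xi)-q\rangle\ge(1-\eta)R(\xi,h_j(\xi))+c_0\qquad\forall\xi\in B(\xi^j,2\kappa).$$
Let $\chi_j(\xi)=\min\{1,\max\{0,2-\|\xi-\xi^j\|/\kappa\}\}$, and define
$$e(\xi)=\sum_j\chi_j(\xi)h_j(\xi)+\Big(1-\sum_j\chi_j(\xi)\Big)h(\xi),\qquad Tx=\nabla g\big(\nabla f(x)-e(\nabla f(x))\big).$$

The mapping $T$ is continuous, $Tq=q$, and $e(\xi)\in\Omega(\xi)$ by convexity. On each bounded set at positive distance from $\xi_q$, the quantity $\langle e(\xi),\nabla g(\xi)-q\rangle$ is bounded away from zero, and hence so is $\|e(\xi)\|$. Consequently $F(T)=\{q\}$, and $T$ satisfies (1.2). By the same bound and Lemma 2.1, every bounded sequence $\{y_n\}$ with $y_n-Ty_n\to0$ converges in norm to $q$. Thus $I-T$ is demiclosed at zero.

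**The iterates.** Let $U=\{x:\|\nabla f(x)-\xi^0\|<\kappa/2\}$ and $L=1+\sup_{n,j}\|\nabla f(u_n)-\xi^j\|$. Take $\varepsilon=\kappa/(2L)$. Since $C=E$ and $A=0$, we have $z_n=t_n=w_n$.

If $\|\xi_n-\xi^j\|\le\kappa/2$, then $\|\zeta_n-\xi^j\|\le\kappa/2+\theta_n\le\kappa$. Hence $e_n=h_j(\zeta_n)$ and $\zeta_n-ae_n=\xi^{j+1}$. It follows that
$$\|\xi_{n+1}-\xi^{j+1}\|=\gamma_n\|\nabla f(u_n)-\xi^{j+1}\|\le L\gamma_n\le\kappa/2.$$
By induction, $\|\xi_{n+1}-\xi^{\,n\bmod m}\|\le L\gamma_n\to0$. The continuity of $\nabla g$ completes the proof. □

We now estimate $a^*$. The *symmetry coefficient* of $f$ [3] is
$$\sigma=\sigma(f)=\inf_{x\ne y}\frac{D_f(y,x)}{D_f(x,y)}\in[0,1].$$
We call $f$ *quadratic* if it is the sum of a continuous quadratic form and an affine function.

**Proposition 3.7.** *Let $f$ satisfy (C1).*

(a) *For $0<\eta<1$,*
$$(1-\eta)^{1/\sigma}\le a^*(f,\eta)\le\frac\sigma{\sigma+\eta},$$
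*where the left side is read as $0$ if $\sigma=0$.*

(b) *For $\eta<1$ with $\eta\ne0$, we have $a^*(f,\eta)\le1-\eta$, with equality if and only if $f$ is quadratic.*

*Proof.* (a) Fix $\xi$ and $e\ne0$. Put $x=\nabla g(\xi)$, $y_t=\nabla g(\xi-te)$ and $H(t)=R(\xi,te)=D_f(x,y_t)$. Then
$$tH'(t)=\langle te,x-y_t\rangle=D_f(x,y_t)+D_f(y_t,x).\tag{3.7}$$
Hence $tH'(t)\ge(1+\sigma)H(t)$, so $H(t)/t^{1+\sigma}$ is nondecreasing. This gives $\omega_f(a)\le a^\sigma$ for $0<a\le1$, and the lower bound follows.

Conversely, let $0<a\le a^*$. Then $a<1$ and $H(a)\le a(1-\eta)H(1)$. By convexity,
$$H'(1)\ge\frac{H(1)-H(a)}{1-a}\ge\Big(1+\frac{a\eta}{1-a}\Big)H(1).$$
Every pair of distinct points has the form $(x,y_1)$, so (3.7) yields $\sigma\ge a\eta/(1-a)$. This is the upper bound.

(b) If $f$ is quadratic, so is $g$. Then $\omega_f(a)=a$ and $a^*=1-\eta$.

Now suppose that $a^*\ge a:=1-\eta$. By (3.1), $\omega_f(a)\le a$. Thus every restriction $\phi(t)=g(\xi+te)$ satisfies
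$$\phi(t+as)-\phi(t)-as\,\phi'(t)\le a^2\big(\phi(t+s)-\phi(t)-s\,\phi'(t)\big)\qquad\forall s,t\in\mathbb R.$$
This inequality is preserved by convolution with a nonnegative smooth kernel of compact support. For smooth $\phi$, Taylor's formula turns it into
$$\tfrac16(a^3-a^2)\phi'''(t)s^3+O(s^4)\le0.$$
Since $a\notin\{0,1\}$ and $s$ can have either sign, $\phi'''=0$. All mollifications of $\phi$, and therefore $\phi$ itself, are polynomials of degree at most two.

Interpolation in one variable at a time shows that $g$ is a polynomial on each finite-dimensional subspace. Its degree there is at most two, because this holds on every line. Hence $g(\xi)-g(0)-\langle\xi,\nabla g(0)\rangle$ is a continuous quadratic form, which is coercive by Lemma 2.1. So $f=g^*$ is quadratic, and $a^*=1-\eta$. □

Fix $f$. Call $a>0$ *safe for $\eta$* if Algorithm 3.3 with $a_n=a$ converges strongly to $P^f_\Gamma u$ for all data satisfying Assumption 3.1 with this $f$ and $\eta$. Theorems 3.5 and 3.6 and Proposition 3.7 give the following dichotomy.

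**Corollary 3.8.** *Let $\dim E\ge2$ and let $f$ satisfy (C1). The following are equivalent:*

1. *for some $\eta\in(0,1)$ there is a safe relaxation;*
2. *for every $\eta<1$ there is a safe relaxation in $(0,1)$;*
3. *$\sigma(f)>0$.*

*Moreover, for $0<\eta<1$, all $a\in(0,1-\eta)$ are safe if and only if $f$ is quadratic.*

In the last result, $\asymp$ denotes two-sided bounds with constants depending only on the exponent.

**Corollary 3.9.** *Let $E=L^p\ne\{0\}$ with $1<p<\infty$, and let $p'=p/(p-1)$.*

(a) *Let $f=\frac1p\|\cdot\|_p^p$, and for real $t,s$ put*
$$R_p(t,s)=\frac{|t-s|^{p'}-|t|^{p'}}{p'}+s|t|^{p'-1}\operatorname{sgn}t.$$
*Then*
$$\omega_f(a)=\sup_{t\in\mathbb R}\frac{R_p(t,a)}{aR_p(t,1)},\qquad\text{and}\qquad a^*(f,\eta)\asymp(1-\eta)^{\max\{1,p-1\}}\quad(0<\eta<1).$$

(b) *If $f=\frac12\|\cdot\|_p^2$, then $a^*(f,\eta)>0$ for every $\eta<1$.*

*Proof.* Both functions satisfy (C1), because $L^p$ is uniformly convex and uniformly smooth.

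(a) Here $R(\xi,e)=\int R_p(\xi,e)$, and $R_p(\tau t,\tau s)=|\tau|^{p'}R_p(t,s)$ for real $\tau$. Integrating the pointwise bound gives "$\le$" in the formula for $\omega_f$. Multiples of one indicator function give "$\ge$".

The function $R_p$ is continuous, is positive for $s\ne0$, and satisfies $R_p(\pm1,s)/s^2\to(p'-1)/2$ as $s\to0$. Homogeneity and compactness therefore give
$$R_p(t,s)\asymp(|t|+|s|)^{p'-2}s^2.\tag{3.8}$$
For $0<a\le1$ it follows that
$$\omega_f(a)\asymp a\sup_t\Big(\frac{|t|+a}{|t|+1}\Big)^{p'-2}=a^{\min\{1,p'-1\}}.$$
Since $1/(p'-1)=p-1$, the estimate for $a^*$ follows.

(b) By Proposition 3.7(a), it suffices to show $\sigma(f)>0$. Since $\sigma(f)=\sigma(f^*)$ and the case $p=2$ is trivial, we may assume $p<2$. Write $f=\Phi\circ G$, where $G=\|\cdot\|_p^p$ and $\Phi(t)=\frac12t^{2/p}$. Then
$$D_f(x,y)=\Phi'(G(y))D_G(x,y)+D_\Phi(G(x),G(y)).$$
Estimate (3.8) holds for every exponent greater than one, and $|t|+|s|\asymp|t|+|t-s|$. Hence $D_G$ and $D_\Phi$ are symmetric up to constant factors.

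If $\|y\|\le2\|x\|$, then $\Phi'(G(y))\le2\Phi'(G(x))$, so $D_f(x,y)\le K_pD_f(y,x)$ for a constant $K_p$. If $\|y\|>2\|x\|$, then
$$D_f(x,y)\le\tfrac12(\|x\|+\|y\|)^2\le\tfrac92(\|y\|-\|x\|)^2\le9D_f(y,x).$$
Thus $\sigma(f)>0$. □

## 4. Discussion and Conclusion

**Table 1.** Relaxation schemes for demigeneralized mappings

| Scheme | Geometry | Range of $\eta$ | Relaxation |
|---|---|---|---|
| Mann iteration [9, 14] | Hilbert space | $0\le\eta<1$ | $a<1-\eta$ |
| Double inertial method [5] | (C1), $f$ strongly convex | $\eta\le0$ | $a<1$ |
| Algorithm 3.3 with (R1) | (C1), with (C4) | $\eta<1$ | $a<a^*(f,\eta)$; fails for $a>a^*$ if $\dim E\ge2$ |
| Algorithm 3.3 with (R2) | (C1), with (C4) | $\eta<1$, not needed as input | backtracking |

**Discussion.** The bounds in the first two rows come from the same quantity: $a^*=1-\eta$ for quadratic $f$, and $a^*\ge1$ for every $f$ when $\eta\le0$. Unlike the shrinking projection methods available for $\eta>0$, Algorithm 3.3 accumulates no constraints. Rule (R2) needs only additional evaluations of $f^*$.

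**Remark 4.1** (Examples).

(i) Let $f(x)=\cosh x_1+\cosh x_2$ on $\mathbb R^2$. This function is strongly convex and satisfies (C1). For $x=(t,0)$,
$$\frac{D_f(x,0)}{D_f(0,x)}=\frac{\cosh t-1}{t\sinh t-\cosh t+1}\to0\qquad(t\to\infty),$$
so $\sigma(f)=0$. By Theorem 3.6, the conclusion of [5, Theorem 3.3] fails for this $f$ for every $\eta\in(0,1)$ and all $\lambda,\delta\in(0,1)$. Rule (R2) still converges under Assumption 3.1.

(ii) For $p=4/3$, Corollary 3.9(a) gives
$$\omega_f(a)=a\sup_t\frac{6t^2-4at+a^2}{6t^2-4t+1}=a\Lambda,$$
where $\Lambda$ is the larger root of $\Lambda^2-(3a^2-4a+3)\Lambda+a^2=0$. For $\eta=\frac12$ this yields $a^*\approx0.224$, compared with $\frac12$ in a Hilbert space.

### Concluding Remark

Under Assumption 3.1, the double inertial Mann-type method extends from $\eta\le0$ to all $\eta<1$. In dimension at least two, $a^*(f,\eta)$ separates the safe constant relaxations from the unsafe ones, and backtracking covers the geometries in which no constant is safe. We have not decided the borderline case $a=a^*$. The inertial parameters remain subject to the on-line rule of [5], and no convergence rate is claimed.
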